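# The Worst-Case Convergence Exponent of Average Strategy Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Average Strategy Sampling (AS) is a version of Monte Carlo Counterfactual Regret Minimization that usually skips actions which the average strategy seldom plays. It has three hand-tuned parameters: a floor $\epsilon$, a threshold $\tau$, and a bonus $\beta$. Its published guarantee degrades exponentially with the depth of the game. We ask whether AS is nevertheless polynomial. We answer this for AS run with the exact cumulative profile and simultaneous updates, in two-player zero-sum games with perfect recall and utilities in $[-1,1]$.

For fixed parameters with $\epsilon<1$ and $\beta>0$, the expected exploitability after $T$ iterations is at most $T^{-\alpha}$ times a polynomial in the size of the game, where

$$\alpha=\frac{\ln\tau}{2\ln(\tau/\epsilon)}.$$

This exponent is exact. For every large $T$, there is a game with $O(\log T)$ histories in which the exploitability at iteration $T$ is $\Omega(T^{-\alpha})$ with probability $0.99$. If $\tau=1$ or $\beta=0$, this lower bound becomes $\Omega(1)$. The recommended parameters give $\alpha\approx0.349$. We also find the exponent of every positive, monotone, Lipschitz rule that samples by the smoothed average strategy.

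## 1 Introduction

Counterfactual Regret Minimization (CFR) [11] approximates an equilibrium of a two-player zero-sum extensive-form game by walking the game tree repeatedly. Monte Carlo CFR (MCCFR) [9] walks only a random part of the tree. Its External Sampling (ES) variant still tries every action of the player being updated. Gibson, Burch, Lanctot, and Szafron [5] introduced Average Strategy Sampling (AS) to avoid that cost, and found it faster than ES in poker and Bluff.

Their regret bound is proportional to $1/\delta$, where $\delta$ is the smallest probability of sampling a sequence of the player's own actions. They control $\delta$ through the floor $\epsilon$, which gives only $\delta\ge\epsilon^d$ when the player acts $d$ times. The parameters $\tau$ and $\beta$ play no role in the guarantee.

Later work does not settle whether this exponential loss is real. Farina, Kroer, and Sandholm [2] improve the dependence of MCCFR bounds on the confidence level, but still pay for the largest importance weight. Near-optimal dependence on the game size is known for algorithms that fit their sampling or regularization to the tree [1, 3, 4]. Fiegel et al. [4] describe sampling by the average strategy as a more practical choice that falls outside their framework.

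We ask for which parameters AS has a guarantee that is polynomial in the size of the game, and what its rate then is. Under the conventions of Section 2, and for $\epsilon<1$, such a guarantee exists exactly when $\beta>0$ and $\tau>1$. The number of iterations that guarantees expected exploitability $x$ then scales as

$$(1/x)^{\,2+2\ln(1/\epsilon)/\ln\tau},$$

and no smaller exponent is possible. The upper bound holds because the sampling probabilities along a path telescope. The lower bound comes from an explicit game in which both players run AS from the usual initialization. The same construction shows that, in a broad class of rules based on the average strategy, only ES keeps the usual $T^{-1/2}$ rate with polynomial constants.

## 2 Background

We use the notation of [5]. Throughout, a **game** is a finite two-player zero-sum extensive-form game with perfect recall and utilities $u_i(z)\in[-1,1]$. Its histories are $H$, its terminal histories are $Z$, and the information sets of player $i$ are $\mathcal I_i$. We write $|A_i|$ for the largest number of actions at any $I\in\mathcal I_i$.

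Under a profile $\sigma$, player $i$ contributes a factor $\pi_i^\sigma(h)$ to the probability of reaching $h$, and a factor $\pi_i^\sigma(h,z)$ to the probability of continuing from $h$ to $z$. The **exploitability** of $\sigma$ is $e(\sigma)=(b_1(\sigma_2)+b_2(\sigma_1))/2$, where $b_i$ is the best response value of player $i$.

Let $\mathcal B_i$ group the information sets of player $i$ by the sequence of own actions leading to them. The **$M$-value** of a strategy is

$$M_i(\sigma_i)=\sum_{B\in\mathcal B_i}\pi_i^\sigma(B)\sqrt{|B|},\qquad \pi_i^\sigma(B)=\max_{I\in B}\pi_i^\sigma(I).$$

The **cumulative profile** is $s^T(I,a)=\sum_{t\le T}\pi_i^{\sigma^t}(I)\sigma^t(I,a)$. Normalizing it at each information set gives the average profile $\bar\sigma^T$. If $R_i^T$ is the external regret of player $i$, then $e(\bar\sigma^T)=(R_1^T+R_2^T)/(2T)$.

A **local sampling rule** is a function $F$ with values in $(0,1]$, used as follows. Iteration $t$ makes one traversal for each player $i$. At each chance or opponent history, the traversal draws one action from the chance distribution or from $\sigma^t$. At a history in $I\in\mathcal I_i$, it follows each action $a$ independently with probability

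$$F\Big(s^{t-1}(I,a),\ \sum_b s^{t-1}(I,b)\Big).$$

Let $q_t(z)$ be the product of these probabilities over the actions of player $i$ on the path to $z$. Let $Q_t$ be the set of terminal histories reached. The sampled values and regrets are

$$\tilde v_t(I,a)=\sum_{h\in I}\ \sum_{z\in Q_t,\ z\sqsupseteq ha}\frac{u_i(z)\,\pi_i^{\sigma^t}(ha,z)}{q_t(z)},\qquad \tilde r_t(I,a)=\tilde v_t(I,a)-\sum_b\sigma^t(I,b)\tilde v_t(I,b).$$

**Regret matching** [7] makes $\sigma^{t+1}(I,\cdot)$ proportional to the positive parts of $\tilde R^t(I,\cdot)=\sum_{t'\le t}\tilde r_{t'}(I,\cdot)$. It plays uniformly when no entry is positive, and in particular on iteration 1.

ES is the rule $F\equiv1$. For $\epsilon\in(0,1)$, $\tau\ge1$, and $\beta\ge0$, **AS** is the rule

$$F(s',s)=\min\Big\{1,\ \max\Big\{\epsilon,\ \frac{\beta+\tau s'}{\beta+s}\Big\}\Big\},\qquad F(0,0)=1. \tag{1}$$

This is equation (2) of [5]. We omit $\epsilon=1$, which gives ES.

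We always use the exact cumulative profile, and both traversals of an iteration use the same $\sigma^t$. The pseudocode in [5] instead estimates the cumulative profile and updates the players in turn. We return to the estimated profile in Section 5.

**Theorem 1 (Gibson et al. [5]).** *Let $\Delta_i$ be the range of player $i$'s utilities, and suppose $q_t(z)\ge\delta$ for all $z$ and $t\le T$. With probability at least $1-p$, AS satisfies*

$$\frac{R_i^T}{T}\le\Big(M_i(\sigma_i^*)+\sqrt{2|\mathcal I_i||\mathcal B_i|/p}\Big)\frac{\Delta_i\sqrt{|A_i|}}{\delta\sqrt T},$$

*where $\sigma_i^*$ is a best response to $\bar\sigma_{-i}^T$.*

In any single game, this bound eventually decays as $T^{-1/2}$, but its constant may be exponentially large. We therefore define the **convergence exponent** of a fixed rule. It is the supremum of all $\alpha\ge0$ for which some polynomial $P$ satisfies

$$\mathbb E\,e(\bar\sigma^T)\le P(|H|)\,T^{-\alpha}\quad\text{for all games and all }T.$$

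## 3 New AS Bounds

The floor and the threshold determine the exponent through one number,

$$\theta=\frac{\ln(1/\epsilon)}{\ln(\tau/\epsilon)}\in(0,1].$$

For an action to be sampled with probability only $\epsilon$, the cumulative profile must drop by a factor of at least $\tau/\epsilon$ at that action. The profile is less than $t$ at the root, and the bonus takes over once it falls below $\beta$. A path therefore has room for only about $\ln(t/\beta)/\ln(\tau/\epsilon)$ such actions, however long it is.

**Theorem 2.** *If $\beta>0$, then in every game, on every iteration $t$, and for every $z\in Z$, AS satisfies*

$$q_t(z)\ge\frac{\epsilon}{2}\Big(1+\frac t\beta\Big)^{-\theta}.$$

Complete proofs appear in the supplementary material after the references.

Substituting Theorem 2 into Theorem 1 gives the rate $T^{\theta-1/2}$. This is not sharp, and it is vacuous when $\theta\ge1/2$. To obtain the true exponent, we need a bound that pays only the square root of the importance weight.

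**Theorem 3.** *Suppose player $i$ uses a local sampling rule, and $K$ is a constant such that always $q_t(z)\ge1/K$ for all $z$ and $t\le T$. For $p\in(0,1)$, with probability at least $1-p$, every pure best response $\sigma_i^*$ to $\bar\sigma^T_{-i}$ satisfies*

$$\frac{R_i^T}{T}\le\Big(6M_i(\sigma_i^*)\sqrt{|A_i|}+4\sqrt{\ln(2/p)}\Big)\sqrt{\frac KT}.$$

*For AS with $\beta>0$, one may take $K=(2/\epsilon)(1+T/\beta)^\theta$.*

The use of second moments follows Gibson et al. [6] and the analyses of fixed sampling policies in [1, 4]. The martingale comparison between true and sampled regret follows [2]. We also use a weighted union bound to remove the term $\sqrt{2|\mathcal I_i||\mathcal B_i|/p}$ of Theorem 1. By Cauchy–Schwarz, that term exceeds every $M$-value, so it conceals any benefit from a small $M_i(\sigma_i^*)$.

## 4 Ladder Games

AS appears able to correct itself: if noise makes an action look good, the action is played and is then sampled more often. Our next result shows that this feedback does not improve the exponent.

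**Theorem 4.** *Fix $\epsilon\in(0,1)$, $\tau\ge1$, $\beta\ge0$, and $p\in(0,1)$. There are constants $c,C>0$, depending only on these values, with the following property. For every $T\ge C$, there is a game with at most $C\ln T$ histories in which, with probability at least $1-p$, AS satisfies*

$$e(\bar\sigma^T)\ge\begin{cases}c\,T^{-(1-\theta)/2}&\text{if }\beta>0,\\ c&\text{if }\beta=0.\end{cases}$$

The game has three parts.

1. **A ladder.** Player 1 faces a chain of decisions. The first iteration sets the regrets so that player 1 afterwards climbs each rung with probability exactly $\epsilon/\tau$. This makes Theorem 2 tight up to a constant factor.
2. **An alarm.** At the top of the ladder is a bet that initially loses, so it accumulates negative regret. A rare chance event later makes player 2 change strategy.
3. **A guessing game.** After this change, the bet is profitable to a player who knows the biases of several coins. AS samples the bet too rarely to learn them. The bet's sampled regret stays negative, so the bet is not played and the feedback never starts.

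Theorems 2–4 determine the exponent.

**Corollary 5.** *For $\epsilon\in(0,1)$ and $\tau\ge1$, the convergence exponent of AS is*

$$\frac{1-\theta}{2}=\frac{\ln\tau}{2\ln(\tau/\epsilon)}$$

*if $\beta>0$, and it is $0$ if $\beta=0$.*

In particular, when $\tau=1$ or $\beta=0$, AS can return a profile with constant exploitability after $2^{\Omega(|H|)}$ iterations. Theorem 4 concerns the profile returned at iteration $T$, and earlier profiles may be better. The game depends on $T$, as Theorem 1 shows it must. The constants in our construction are large.

## 5 Parameter Choices and Other Sampling Rules

**The threshold.** Gibson et al. recommend $\epsilon=0.05$, $\tau=1000$, and $\beta=10^6$. With this floor and any fixed positive bonus, Corollary 5 gives the following values.

| $\tau$ | $1$ | $10$ | $100$ | $1000$ | $10^4$ |
|---|---|---|---|---|---|
| Convergence exponent | $0$ | $0.217$ | $0.303$ | $0.349$ | $0.377$ |

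For the recommended parameters and $T\le10^{12}$, the factor $\sqrt K$ in Theorem 3 is below $52$ in games of any depth. The floor alone bounds the corresponding factor $1/\delta$ in Theorem 1 by $20^d$.

**The bonus.** The bonus was introduced to help on early iterations. Corollary 5 shows that it has a lasting role, because deep information sets can have small cumulative profiles even at late iterations. Theorem 2 applies to each iteration separately, so the bonus may also vary. Taking $\beta_t=t/k$ for a constant $k$ gives $K=(2/\epsilon)(1+k)^\theta$ and restores the $T^{-1/2}$ rate at every depth. In exchange, the expected saving over an ES traversal of the same profile is at most this constant $K$.

**Estimated profiles.** The proof of Theorem 2 uses only that $s^{t-1}$ is a flow of total mass $t-1$. Given any estimate $\hat\sigma$ of the average strategy, fixed before the traversal, one can use $(t-1)\pi_i^{\hat\sigma}(I)\hat\sigma(I,a)$ in place of $s^{t-1}(I,a)$. This requires passing one extra number down the tree, and Theorems 2 and 3 remain valid. The raw table in the pseudocode of [5] need not be a flow, and our theorems do not cover it.

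**Other shapes.** One might hope to avoid the loss by replacing the piecewise linear function in (1). Our last result describes what a change of shape can achieve.

**Theorem 6.** *Let $\beta>0$, and let $f:[0,1]\to(0,1]$ be nondecreasing and Lipschitz with $f(1)=1$. The rule $F(s',s)=f\big((\beta+s')/(\beta+s)\big)$ has convergence exponent*

$$\max\Big\{0,\frac{1-\theta_f}{2}\Big\},\qquad\text{where }\ \theta_f=\sup_{0<x<1}\frac{\ln f(x)}{\ln x}.$$

Within this class, only ES has exponent $1/2$. For $0\le\vartheta<1$, a rule has exponent at least $(1-\vartheta)/2$ exactly when $f(x)\ge x^\vartheta$ on $(0,1)$.

## 6 Conclusion

We have determined the convergence exponent of AS with the exact cumulative profile and simultaneous updates. A positive bonus and a threshold above one are each necessary for a polynomial guarantee, and together they are sufficient. The exponent is always below that of ES, although the guarantee has no exponential dependence on depth. Whether AS remains polynomial when guided by the raw importance-weighted table of [5] is open.

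# Supplementary Material

## A Proof of Theorem 2

Let $(I_1,a_1),\dots,(I_d,a_d)$ be the decisions of player $i$ on the path to $z$. Put $s_0=t-1$ and $s_k=s^{t-1}(I_k,a_k)$. Perfect recall gives $\sum_b s^{t-1}(I_k,b)=s_{k-1}$. Hence $s_0\ge s_1\ge\dots\ge s_d$, and $q_t(z)=\prod_k\rho_k$ with $\rho_k=F(s_k,s_{k-1})$.

We claim that

$$\rho_k\ge\epsilon,\qquad \rho_k\ge\frac{\beta+s_k}{\beta+s_{k-1}},\qquad \rho_k\ge\Big(\frac{s_k}{s_{k-1}}\Big)^\theta\ \text{ if }s_{k-1}>0. \tag{2}$$

The first two bounds are immediate from (1). For the third, let $x=s_k/s_{k-1}$. Adding $\beta$ to the numerator and denominator of a fraction moves it toward $1$, so $\rho_k\ge\min\{1,\max\{\epsilon,\tau x\}\}$. Note that $(\epsilon/\tau)^\theta=\epsilon$. If $x\le\epsilon/\tau$, then $x^\theta\le\epsilon$. Otherwise, $x^\theta\le x(\epsilon/\tau)^{\theta-1}=\tau x$. Since also $x^\theta\le1$, the claim follows.

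Let $j$ be the number of indices $k\ge1$ with $s_k\ge\beta$. By the third bound in (2), the first $j$ factors have product at least $(\beta/t)^\theta$ if $j\ge1$. Their product is $1$ if $j=0$. In both cases it is at least $(1+t/\beta)^{-\theta}$.

Factor $j+1$, if present, is at least $\epsilon$. By the second bound in (2), any remaining factors have product at least $\beta/(\beta+s_{j+1})\ge1/2$. ∎

## B Proof of Theorem 3

Write $A=|A_i|$, and let $\mathbb E_t$ denote expectation given all iterations before $t$. For a strategy $\sigma$ of player $i$, define

$$\tilde u_t(\sigma)=\sum_{z\in Q_t}\frac{u_i(z)\pi_i^\sigma(z)}{q_t(z)},\qquad D_t(\sigma)=\tilde u_t(\sigma)-\tilde u_t(\sigma_i^t).$$

Then $\mathbb E_t\tilde u_t(\sigma)=u_i(\sigma,\sigma_{-i}^t)$, so the true regret against $\sigma$ is $\sum_t\mathbb E_tD_t(\sigma)$.

**Decomposition.** We use the sampled form of [5, Theorem 4]:

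$$D_t(\sigma)=\sum_{I\in\mathcal I_i}\pi_i^\sigma(I)\sum_a\sigma(I,a)\tilde r_t(I,a). \tag{3}$$

To check it, fix $z\in Q_t$ with own decisions $(I_k,a_k)$. The coefficient of $u_i(z)/q_t(z)$ on the right is

$$\sum_k\Big(\prod_{j<k}\sigma(I_j,a_j)\Big)\big(\sigma(I_k,a_k)-\sigma^t(I_k,a_k)\big)\prod_{j>k}\sigma^t(I_j,a_j).$$

This telescopes to $\pi_i^\sigma(z)-\pi_i^{\sigma^t}(z)$, as required.

**Moments.** Draw in advance an action at every chance and opponent history, and call the result $\omega$. Given $\omega$, each terminal history $z$ consistent with $\omega$ is sampled with probability $q_t(z)$. Consider any sum

$$Y=\sum_z c(z)\,u_i(z)\frac{\mathbf 1\{z\in Q_t\}}{q_t(z)}$$

over these histories, with nonnegative weights $c(z)$ that are fixed given $\omega$ and total at most $1$. Then $|Y|\le K$, and Jensen's inequality gives $\mathbb E_t[Y^2\mid\omega]\le K$.

Each of $\tilde u_t(\sigma)$, $\tilde v_t(I,a)$, and $\sum_b\sigma^t(I,b)\tilde v_t(I,b)$ has this form. For the last two, we use that at most one history in $\bigcup_{I\in B}I$ is consistent with $\omega$, for each $B\in\mathcal B_i$. Indeed, given two distinct consistent histories of player $i$, either one extends the other or they split at a decision of player $i$. In both cases their own action sequences differ.

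With $V_t(B)=\sum_{I\in B}\sum_a\tilde r_t(I,a)^2$, it follows that

$$|D_t|\le2K,\qquad \mathbb E_tD_t^2\le4K,\qquad V_t(B)\le4AK^2,\qquad \mathbb E_tV_t(B)\le4AK. \tag{4}$$

**A fixed comparator.** Identify pure strategies that agree at all information sets they play to reach. Give each resulting class the weight

$$w(\sigma)=\prod_{I:\ \pi_i^\sigma(I)=1}\frac1{|A(I)|}.$$

This is the probability that a uniformly random pure strategy lies in the class, so the weights sum to $1$. Fix a class $\sigma$, and put $M=M_i(\sigma)$ and $L=\ln(2/(p\,w(\sigma)))$. The strategy $\sigma$ plays to reach at most $M^2$ information sets, so

$$\sqrt L\le M\sqrt{\ln A}+\sqrt{\ln(2/p)}. \tag{5}$$

We show that, except with probability $2e^{-L}$,

$$\sum_t\mathbb E_tD_t(\sigma)\le2\sqrt e\,M\sqrt{AKT}+4\sqrt{KTL}. \tag{6}$$

The left side is at most $2T$, so we may assume $KL\le T$. We may also assume that player $i$ has a decision, so that $M\ge1$.

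Regret matching makes $\tilde r_t(I,\cdot)$ orthogonal to the positive part of $\tilde R^{t-1}(I,\cdot)$. Since $((x+y)^+)^2\le(x^++y)^2$, induction gives

$$\sum_a\big(\tilde R^T(I,a)^+\big)^2\le\sum_t\sum_a\tilde r_t(I,a)^2.$$

Let $W_t=\sum_B\pi_i^\sigma(B)\sqrt{|B|}\,V_t(B)$. By (3) and two applications of Cauchy–Schwarz,

$$\sum_tD_t\le\sum_B\pi_i^\sigma(B)\sqrt{|B|\sum_tV_t(B)}\le\sqrt{M\sum_tW_t}.$$

By (4), the variable $X_t=W_t/(4AK^2M)$ lies in $[0,1]$ and has conditional mean at most $1/K$. Thus $\mathbb E_te^{X_t}\le e^{(e-1)/K}$. Markov's inequality gives $\sum_tX_t\le(e-1)T/K+L\le eT/K$, except with probability $e^{-L}$. On this event, $\sum_tD_t\le2\sqrt e\,M\sqrt{AKT}$.

Next let $\nu=\sqrt{L/(4KT)}$, which is at most $1/(2K)$. From (4) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E_t\exp\big(\nu(\mathbb E_tD_t-D_t)\big)\le e^{4K\nu^2}.$$

Hence $\sum_t(\mathbb E_tD_t-D_t)\le4K\nu T+L/\nu=4\sqrt{KTL}$, except with probability $e^{-L}$. This proves (6).

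**All comparators.** The failure probabilities $2e^{-L}=p\,w(\sigma)$ sum to $p$. Therefore (6) holds for all pure strategies at once with probability at least $1-p$. The theorem follows from (5), since $\ln A\le A/e$ and $2\sqrt e+4/\sqrt e<6$. ∎

## C The Ladder Lemma

Both lower bounds follow from one lemma. Fix $\epsilon\in(0,1]$, $\lambda\in(0,1)$, and $p\in(0,1/12]$. Let $F$ be a local sampling rule with $F\ge\epsilon$ and $F(0,0)=1$. For $d\ge1$ and $t\ge2$, define

$$m=\Big\lceil\max\Big\{\frac1p,\frac1\lambda\Big\}\Big\rceil,\qquad \gamma=\frac{p^2\epsilon}{8},$$

$$S_k(t)=m^{-k}+(t-2)\lambda^k,\qquad \Gamma_t=\prod_{k=1}^dF\big(S_k(t),S_{k-1}(t)\big).$$

**Lemma 7.** *For each $D\ge1$, there is a constant $C_1=C_1(\epsilon,\lambda,p,D)$ with the following property. Suppose that $d$, $T$, and $q\in(0,1]$ satisfy*

$$qT\ge C_1,\qquad \Gamma_t\ge q\ \text{ for }2\le t\le T,\qquad \Gamma_t\le Dq\ \text{ for }\gamma T<t\le T.$$

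*Then there is a game with at most $C_1d$ histories in which self-play with $F$ has $e(\bar\sigma^T)\ge(qT)^{-1/2}$ with probability at least $1-11p$.*

**Proof.** Set

$$C_0=\frac{8}{\gamma\epsilon\sqrt p},\qquad \mu=\frac{C_0}{\sqrt{qT}},\qquad \ell=\Big\lceil\frac{D^2C_0^4}{p^2}\Big\rceil,\qquad n=\lfloor\gamma T\rfloor,\qquad \eta=\frac{8}{p\epsilon T}.$$

Since $T\ge qT\ge C_1$, a sufficiently large $C_1$ ensures that

$$\mu\le\tfrac1{16},\qquad \eta\le p,\qquad T\ge32,\qquad n\ge\max\{4,\gamma T/2\},\qquad \frac{16}{\epsilon qn}\le p.$$

Let $\kappa=\mu/(4d)$ and $w_{d+1}=\mu/2$. For $k=d,\dots,1$, let

$$w_k=w_{k+1}+\lambda\kappa,\qquad \phi_k=w_k-(1-\lambda)\kappa,\qquad \psi_k=w_k+\frac{\kappa}{m-2}.$$

All of these numbers lie in $(0,\mu]$.

**The game.** Fix signs $\xi\in\{-1,1\}^\ell$, to be chosen later. Player 2 has a single information set $J$, with one *loud* action and $m^2-1$ *quiet* actions. All utilities listed are those of player 1.

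- At the root, chance picks *alarm* with probability $\eta$. Player 2 then acts at $J$, and the utility is $-1$ after loud and $0$ after quiet. Otherwise, play moves to player 1's information set $I_1$.
- At $I_k$, for $k\le d$, player 1 has $m$ actions. *Up* leads to $I_{k+1}$. *Exit* leads to a further choice by player 1 between utilities $0$ and $-2\phi_k$. The other $m-2$ actions are *traps*.
- A trap at $I_k$ with $k\ge2$ has utility $-\psi_k$. After a trap at $I_1$, player 2 acts at $J$, and the utility is $-\psi_1$ after quiet and $0$ after loud.
- At $I_{d+1}$, player 1 may *pass*, with utility $0$, or *bet*. After a bet, player 2 acts at $J$. Quiet gives utility $-\mu$.
- After bet and loud, chance draws $j$ uniformly from $\{1,\dots,\ell\}$ and a sign $\zeta$ with mean $\mu\xi_j$. Player 1 sees only $j$, at an information set $G_j$, and guesses a sign $g$. The utility is $g\zeta$.

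This game has perfect recall and utilities in $[-1,1]$. It has $O(md+m^3+\ell)$ histories, which is at most $C_1d$ for large $C_1$.

**Step 1: the first iteration.** Both players start uniformly and sample all their own actions. Consider two events:

- Player 1's traversal enters the ladder and draws quiet at all $m-1$ histories of $J$ that it meets.
- Player 2's traversal enters the ladder and draws a trap at $I_1$.

These fail with probabilities at most $\eta+1/m$ and $\eta+2/m$, for a total of at most $5p$. Assume that both occur.

In player 1's traversal, $I_{d+1}$ has value $-w_{d+1}$, and pass and bet receive regrets $\mu/2$ and $-\mu/2$. Each exit has value $-\phi_k$, and only its zero-utility choice receives positive regret. Since

$$w_{k+1}+\phi_k+(m-2)\psi_k=mw_k,$$

backward induction shows that $I_k$ has value $-w_k$. Its regrets are therefore $\lambda\kappa$ for up, $(1-\lambda)\kappa$ for exit, and $-\kappa/(m-2)$ for each trap.

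Thus player 1 next goes up with probability $\lambda$, exits otherwise, takes utility $0$ after exiting, and passes at the top. Call this partial strategy $\sigma^\circ$.

In player 2's traversal, each quiet action receives regret $\psi_1/m^2$, and loud receives regret $-\psi_1(1-m^{-2})$.

**Step 2: the ladder stays fixed.** Under $\sigma^\circ$, every action in its support has sampled value $0$. Its regret therefore does not change. At the information sets where $\sigma^\circ$ is defined, every other action except bet has nonpositive sampled value. Hence regret matching keeps returning $\sigma^\circ$ as long as the regret of bet is negative.

Define the *frozen process* by forcing player 1 to use $\sigma^\circ$ on iterations $2,\dots,T$. All other updates, including those at the sets $G_j$, proceed normally. If the regret of bet stays negative in the frozen process, then the frozen and actual processes coincide. We analyze the frozen process from now on.

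At the start of iteration $t\ge2$, the cumulative profile at $I_k$ totals $S_{k-1}(t)$, of which $S_k(t)$ belongs to up. So the product $\hat q_t$ of player 1's sampling probabilities up to and including bet is deterministic, and

$$\epsilon q\le\epsilon\Gamma_t\le \hat q_t\le\Gamma_t. \tag{7}$$

The cumulative profile at each $G_j$ stops changing after iteration 1. The sampling probabilities there are therefore fixed and at least $\epsilon$.

**Step 3: player 2 switches.** Say that player 2 *hears an alarm* when her traversal draws alarm and samples loud. Given the past, this has probability between $\epsilon\eta$ and $\eta$ on each iteration. From iteration 2 on, her regrets change only when she hears an alarm, because $\sigma^\circ$ never plays a trap or bet.

Let $t_0$ be the first iteration on which she hears one. Then

$$\Pr(t_0\le n)\le\eta n\le p,\qquad \Pr(t_0>T/8)\le e^{-\epsilon\eta T/16}=e^{-1/(2p)}\le2p.$$

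Assume that $n<t_0\le T/8$. Let $y_t$ be her total probability of quiet on iteration $t$. We have $y_t=1$ for $2\le t\le t_0$.

The first alarm that she hears raises the regret of loud to at least $1-\psi_1\ge1/2$. The quiet regrets total at most $\psi_1\le1/16$. Later alarms can only raise the regret of loud and lower the others. Hence $y_t\le1/8$ for $t>t_0$, and

$$\bar y=\frac1T\sum_{t\le T}y_t\le\frac14. \tag{8}$$

In the frozen process, her traversals for $t\ge2$ depend neither on player 1's traversals nor on $\xi$. We condition on all of them.

**Step 4: bet accumulates negative regret.** For $t\ge2$, write the increment in the regret of bet as $-Y_t+Z_t$. Here $Y_t=\mu/\hat q_t$ if player 1's traversal samples bet and draws quiet, and $Y_t=0$ otherwise. The term $Z_t$ is the sampled value of bet if the traversal samples bet and draws loud, and $Z_t=0$ otherwise. In particular, $Z_t=0$ for $t\le n$.

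The variables $Y_2,\dots,Y_n$ are independent. Their sum has mean $\mu(1-\eta)(n-1)\ge\mu n/2$. By (7), its variance is at most $\mu^2n/(\epsilon q)$. Chebyshev's inequality gives

$$\Pr\Big(\sum_{t=2}^nY_t<\frac{\mu n}4\Big)\le\frac{16}{\epsilon qn}\le p. \tag{9}$$

**Step 5: guessing does not recover the loss.** Let $\mathcal E$ be the event that $\sum_{t'=2}^tZ_{t'}\ge\mu n/4$ for some $t\le T$.

First consider a reference law $P_0$ under which every $\zeta$ is a fair sign. Under $P_0$, the $Z_t$ are martingale differences. Each guess is sampled with probability at least $\epsilon$, so Jensen's inequality and (7) give $\mathbb E_0Z_t^2\le1/(\epsilon\hat q_t)\le1/(\epsilon^2q)$. By Doob's maximal inequality,

$$P_0(\mathcal E)\le\frac{16T}{\epsilon^2q\mu^2n^2}\le\frac{64}{\epsilon^2C_0^2\gamma^2}=p.$$

We transfer this bound to a uniformly random $\xi$ by the standard second-moment calculation for mixtures [8, 10]. Let $O_t=(j,\zeta)$ if player 1's traversal reaches the final chance move, and let $O_t=\bot$ otherwise. Given $\xi$, these observations are independent. The probability $o_t$ that $O_t\ne\bot$ is $0$ for $2\le t\le n$ and at most $Dq$ afterwards. Thus

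$$\Lambda=\mu^2\sum_to_t\le DC_0^2.$$

The event $\mathcal E$ is determined by these observations and by the sampling decisions at the sets $G_j$. The latter can be drawn in advance, with a law that does not depend on $\xi$. The likelihood ratio with respect to $P_0$ is therefore

$$L_\xi=\prod_{t:\ O_t\ne\bot}(1+\mu\,\xi_{j_t}\zeta_t).$$

For any two sign vectors,

$$\mathbb E_0[L_\xi L_{\xi'}]=\prod_t\Big(1+o_t\mu^2\frac{\langle\xi,\xi'\rangle}{\ell}\Big)\le\exp\Big(\frac{\Lambda\langle\xi,\xi'\rangle}{\ell}\Big).$$

Let $\bar L$ be the average of $L_\xi$ over all $\xi$. Averaging the last display over $\xi$ and $\xi'$ gives

$$\mathbb E_0\bar L^2\le\cosh(\Lambda/\ell)^\ell\le e^{\Lambda^2/(2\ell)}\le e^{p^2/2}\le1+p^2.$$

Since $\mathbb E_0\bar L=1$, it follows that $\mathbb E_0|\bar L-1|\le p$. For uniformly random $\xi$, the event $\mathcal E$ therefore has probability at most $2p$.

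The failure probabilities in Steps 1, 3, 4, and 5 total at most $5p+3p+p+2p=11p$. Fix a $\xi$ whose overall failure probability is no larger than this average. Outside the failure events, the regret of bet starts at $-\mu/2$ and does not increase through iteration $n$. By then it has fallen by at least $\mu n/4$, and it never regains that much through iteration $T$. It thus stays negative, and the actual process equals the frozen process.

**Step 6: exploitability.** Player 1 can respond to $\bar\sigma_2^T$ by climbing, betting, and guessing $\xi_j$ at $G_j$. By (8),

$$b_1(\bar\sigma_2^T)\ge-\eta+(1-\eta)\mu(1-2\bar y)\ge-\eta+\mu/4.$$

Player 1 played to reach the sets $G_j$ only on iteration 1, so $\bar\sigma_1^T$ guesses uniformly and earns $0$ there in expectation. All of player 1's other utilities are nonpositive. Responding with loud therefore gives $b_2(\bar\sigma_1^T)\ge\eta$. Hence $e(\bar\sigma^T)\ge\mu/8\ge(qT)^{-1/2}$. ∎

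## D Proofs of Theorem 4, Corollary 5, and Theorem 6

We use the notation of Section C. Since $1/m\le\lambda$, we have $S_k(t)\le\lambda S_{k-1}(t)$. Also, for $t>\gamma T\ge4$, summing a geometric series gives

$$\sum_{k=1}^d\frac1{S_{k-1}(t)}\le\frac{2}{\gamma(1-\lambda)\,T\lambda^d}. \tag{10}$$

**Proof of Theorem 4.** Apply Lemma 7 with $p/12$ in place of $p$, and with $\lambda=\epsilon/\tau$, $q=\epsilon^d$, and $D=2$. Since $\tau S_k\le\epsilon S_{k-1}$, equation (1) gives

$$\epsilon\le F(S_k,S_{k-1})\le\epsilon+\frac{\beta}{S_{k-1}}.$$

Consequently,

$$q\le\Gamma_t\le q\exp\Big(\frac\beta\epsilon\sum_{k=1}^d\frac1{S_{k-1}(t)}\Big).$$

Suppose $\beta>0$. By (10), there is a constant $C_2\ge C_1$ such that $T\lambda^d\ge C_2$ implies $\Gamma_t\le2q$ for $t>\gamma T$. It also implies $qT\ge C_1$, because $\epsilon\ge\lambda$. For large $T$, take the largest $d\ge1$ with $T\lambda^d\ge C_2$. Then $d=O(\ln T)$ and

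$$q=\lambda^{\theta d}\le\big(C_2/(\lambda T)\big)^\theta.$$

Lemma 7 gives exploitability at least $(qT)^{-1/2}=\Omega(T^{-(1-\theta)/2})$.

If $\beta=0$, then $\Gamma_t=q$ for all $t\ge2$. Take the largest $d$ with $\epsilon^dT\ge C_1$. Again $d=O(\ln T)$, and now $(qT)^{-1/2}\ge\sqrt{\epsilon/C_1}$. ∎

**Proof of Corollary 5.** Both $M_i(\sigma_i^*)$ and $|A_i|$ are at most $|H|$. Integrating the tail bound of Theorem 3 for each player gives

$$\mathbb E\,e(\bar\sigma^T)=O\big(|H|^{3/2}\sqrt{K/T}\big). \tag{11}$$

For $\beta>0$, Theorem 2 then shows that the exponent is at least $(1-\theta)/2$. The exponent is always at least $0$, since $e\le1$.

In the games of Theorem 4, any polynomial in $|H|$ is at most polylogarithmic in $T$. As exploitability is nonnegative, Theorem 4 with $p=1/2$ excludes every exponent larger than the one claimed. ∎

**Proof of Theorem 6.** By definition, $f(x)\ge x^{\theta_f}$ on $(0,1]$. In the notation of Section A,

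$$q_t(z)\ge\prod_k\Big(\frac{\beta+s_k}{\beta+s_{k-1}}\Big)^{\theta_f}\ge(1+T/\beta)^{-\theta_f}\qquad\text{for }t\le T.$$

By (11), the exponent is at least the stated value.

For the converse, fix $\lambda\in(0,1)$. Put $\vartheta=\ln f(\lambda)/\ln\lambda$, $\epsilon=f(0)$, and $p=1/12$. The argument of $f$ at rung $k$ is $x_k=(\beta+S_k)/(\beta+S_{k-1})$, and

$$x_k-\lambda=\frac{\beta(1-\lambda)-(\lambda-1/m)\,m^{-(k-1)}}{\beta+S_{k-1}}\le\frac{\beta}{S_{k-1}}.$$

The numerator is nonnegative for all $k>k_0$, where $k_0$ is independent of $d$, $t$, and $T$. By monotonicity of $f$, we have $\Gamma_t\ge q$ for $q=\epsilon^{k_0}f(\lambda)^d$. If $L_f$ is a Lipschitz constant of $f$, then also

$$\Gamma_t\le f(\lambda)^d\exp\Big(\frac{L_f\beta}{\epsilon}\sum_{k=1}^d\frac1{S_{k-1}(t)}\Big).$$

By (10), there is a constant $C_2$ such that $T\lambda^d\ge C_2$ implies $\Gamma_t\le Dq$ for $t>\gamma T$, with $D=2\epsilon^{-k_0}$.

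For large $T$, take the largest $d\ge1$ that satisfies both $T\lambda^d\ge C_2$ and $qT\ge C_1$. Then $d=O(\ln T)$, and one of the two conditions fails at $d+1$. If the first fails, then $q\le\lambda^{\vartheta d}=O(T^{-\vartheta})$. If the second fails, then $qT=O(1)$.

In either case, Lemma 7 gives a game with $O(\ln T)$ histories and expected exploitability $\Omega(\min\{1,T^{-(1-\vartheta)/2}\})$. The exponent is therefore at most $\max\{0,(1-\vartheta)/2\}$. Taking the supremum of $\vartheta$ over $\lambda$ completes the proof. ∎
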